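# Oscillation of Marginal Likelihood Change-Point Counts Under a Varying Prior Scale

Claude

*Autonomous unpublished manuscript*

The maximum marginal likelihood estimator of a stepwise signal is tuned through the scale of a prior, and a larger scale is commonly expected to give fewer change-points. We ask how far this expectation can fail for the normal model with its conjugate prior, when the number and lengths of segments are unrestricted. Near any prescribed scale, we construct a scalar series of length $n$ on which the estimated number of change-points rises and falls $n^{\Omega(\log n)}$ times. No series produces more than $n^{O(\log n)}$ changes. As a consequence, tuning this one hyperparameter to match labeled change-point counts has Vapnik–Chervonenkis dimension of order $\log^2 n$, against at most two for a linear penalty. The extreme series are finely tuned. Under independent Gaussian noise with a polynomially bounded ratio of data range to noise level, the expected number of changes over a fixed range of scales is polynomial in $n$.

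KEY WORDS: Choice of prior; Empirical Bayes; Parametric shortest path; Smoothed analysis; Solution path; Stepwise signal.

## 1. INTRODUCTION

A fluorescence trace or a copy number profile is seldom segmented only once. The analyst inspects a first fit, decides that it has too many or too few steps, and adjusts a tuning parameter. This practice presumes that the parameter has a direction, and that a modest grid of values reveals the answers the method can give.

For penalized methods both presumptions are justified. If a fixed cost is minimized with a penalty $\beta$ per change-point, the estimated number of change-points is nonincreasing in $\beta$. Apart from ties, at most $n$ segmentations occur, and they can be listed efficiently (Haynes, Eckley, and Fearnhead 2017; Hocking and Vargovich 2020). In the one-dimensional fused lasso, segments only merge as the fusion penalty grows (Friedman et al. 2007). Methods that learn a penalty from labeled sequences use this kind of structure (Hocking et al. 2013).

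In Bayesian methods the prior takes the place of the penalty. Fearnhead (2005) discussed how to set its hyperparameters, and Rigaill, Lebarbier, and Robin (2012) examined the influence of the prior on segmentations numerically. Du, Kao, and Kou (2016) gave all segmentations equal weight and maximized the marginal likelihood. For normal data they set the prior variance scale to a multiple $l$ of the sample variance. Their Figure 2 follows the estimate through 15 values of $l$ and shows the number of change-points decreasing. They recommended $l=1$, with $l=2.5$ as a more conservative alternative. To our knowledge, the path traced by the estimate as $l$ varies has not been studied mathematically. How many times can the number of change-points reverse direction along it?

The closest results concern shortest paths in graphs whose edge weights are affine in a parameter. Gusfield (1980) showed that the optimal path changes at most $n^{O(\log n)}$ times. Carstensen (1983) and Mulmuley and Shah (2001) gave matching examples, and Gajjar and Radhakrishnan (2019) gave planar ones. In these examples the edge weights are chosen freely. In our problem the weights of all $n(n+1)/2$ segments, and their dependence on the parameter, are determined by $n$ real numbers through one fixed formula, so those lower bounds do not apply. In statistics, Mairal and Yu (2012) showed that the lasso path can be exponentially long. Following Spielman and Teng (2004), random perturbation has been shown to give polynomial bounds for parametric shortest paths (Nikolova et al. 2006) and for the lasso (Li and Singer 2018).

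For the normal model with its conjugate prior, we obtain the following results.

1. A scalar series of polynomial length can reproduce any parametric path problem on a directed lattice, with the prior scale as the parameter.
2. Near any prescribed value of $l$, the estimated number of change-points of a suitable series alternates between two consecutive integers $n^{\Omega(\log n)}$ times. This is best possible up to the constant in the exponent.
3. Choosing $l$ from labeled change-point counts has Vapnik–Chervonenkis (VC) dimension $\Theta(\log^2 n)$.
4. For any signal observed with independent Gaussian noise, the expected number of changes is $O(n^4\log n)$, provided that the range of $l$ and the ratio of data range to noise level are fixed. The dependence on these two quantities is explicit.

Section 2 defines the estimator and its path. Section 3 treats the worst case, and Section 4 treats noisy data. Section 5 concludes, and Section 6 contains the proofs.

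## 2. THE PRIOR PATH OF THE MARGINAL LIKELIHOOD ESTIMATOR

### 2.1 Notation

Let $x=(x_1,\dots,x_n)$ be a nonconstant real series. A segmentation is a set $\tau\subseteq\{1,\dots,n-1\}$ of change-points, which cuts the series into $|\tau|+1$ segments. The model takes the observations in a segment to be independent $N(\mu,\sigma^2)$. Independently across segments, $\sigma^2$ has a scaled $\text{Inv-}\chi^2(\nu,\sigma_0^2)$ prior, and $\mu\mid\sigma^2\sim N(\mu_0,\sigma^2/\kappa)$.

Write $A=\nu\sigma_0^2$. A segment $I$ of length $\ell$ has marginal likelihood

$$
D(I)=\frac{A^{\nu/2}\,\Gamma\{(\nu+\ell)/2\}}{\pi^{\ell/2}\,\Gamma(\nu/2)}\Big(\frac{\kappa}{\kappa+\ell}\Big)^{1/2}(A+R_I)^{-(\nu+\ell)/2}, \tag{2.1}
$$

where

$$
R_I=\sum_{t\in I}(x_t-\mu_0)^2-\frac{\{\sum_{t\in I}(x_t-\mu_0)\}^2}{\kappa+\ell}.
$$

The estimator maximizes $\prod_I D(I)$ over all segmentations. Ties are resolved in favor of the smallest value of $\sum_{t\in\tau}2^t$.

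### 2.2 The Prior Path

The constants $\kappa,\nu>0$ are fixed throughout. Following Du, Kao, and Kou (2016), we put

$$
\mu_0=\bar x,\qquad \sigma_0^2=l\hat\sigma^2,\qquad \hat\sigma^2=n^{-1}\sum_t(x_t-\bar x)^2 .
$$

Their priors Norm-A and Norm-B have $\kappa=1/2$ and $\nu=3$, with $l=1$ and $l=2.5$ respectively. We denote the estimate by $\hat\tau(x;l)$ and its number of change-points by $\hat k(x;l)$. The map $l\mapsto\hat\tau(x;l)$ is the *prior path*.

By (2.1), the log ratio of the marginal likelihoods of two segmentations has a rational derivative in $A$, with numerator of degree at most $2n$. By Rolle's theorem,

$$
\text{two segmentations tie either for all }A\text{ or for at most }2n+1\text{ values of }A. \tag{2.2}
$$

The path is therefore constant on each of finitely many intervals, some of which may be single points. A *switch* is a value of $l$ at which the estimates immediately to the left and to the right differ.

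*Remark 1.* If no observation equals $\bar x$, then $\hat k=0$ at both ends of the path. As $A\to0$, each segment contributes a factor of order $A^{\nu/2}$. As $A\to\infty$, $\log\{(\pi A)^{\ell/2}D(I)\}$ tends to a strictly convex function of $\ell$ that vanishes at zero, so merging is profitable. Thus the most one could hope for is that $\hat k$ first rises and then falls.

## 3. WORST-CASE STUDY OF THE PRIOR PATH

We first explain informally why the prior scale differs from a penalty. Differentiating (2.1) gives

$$
\frac{\partial}{\partial A}\log D(I)=\frac12\Big(\frac1{\sigma_0^2}-\frac{\nu+\ell}{A+R_I}\Big). \tag{3.1}
$$

A penalty charges every segment at the same rate. Here the rate depends on the variance estimate $(A+R_I)/(\nu+\ell)$ of the segment. Now consider a faint staircase whose jumps are blurred, so that each change-point has many nearly equivalent positions. The cumulative sum of the data at such a position controls the value of cutting there. The cumulative sum of squares controls the derivative of that value in $A$. These two controls suffice to set the intercept and slope of every edge of a network.

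A *lattice path* of length $N$ is an integer sequence $b=(b_0,\dots,b_N)$ with $b_0=0$ and $b_i-b_{i-1}\in\{0,1\}$. Its $i$th edge is identified by the number $b_{i-1}+b_i$. A *network* is a collection of affine functions $w_{i,v}(u)=\alpha_{i,v}+\beta_{i,v}u$. Its *best path* at $u$ maximizes $\sum_{i=1}^N w_{i,\,b_{i-1}+b_i}(u)$.

**Lemma 3.1.** Let $m\ge1$ be an integer, $J=m^2$, $N=2\cdot6^m$, and
$$\mathcal U=\{(i+\tfrac12)2^{-J}:0\le i<2^J\}.$$
For each $j\in\{1,\dots,J\}$ there is a network of length $N$ with the following property. At every $u\in\mathcal U$ the best path is unique, and $b_N-N/2$ is the $j$th binary digit of $u$.

This lemma reworks the recursion of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019), using their induction invariant. We include a proof because we need the endpoint of the path to display a chosen digit. The main new step is the next lemma.

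**Lemma 3.2.** Let $\mu_0=0$. There is $c_1>0$ such that the following holds for every sufficiently large multiple $B$ of four and every even $N$ with $2\le N\le B^{c_1}$. There is a number $A_*$, with $|A_*-\nu|\le B^{-1/3}$, that serves for all networks of length $N$ in the following sense.

Suppose that a network has a unique best path at each point of a finite set $\mathcal U\subset(0,1)$. Then, for every sufficiently small $\delta>0$, there is a series of length $n'=(3N+1)B$, with sum $0$ and sum of squares $n'$, such that for each $u\in\mathcal U$:

(a) the marginal likelihood at $A=A_*+\delta u$ has a unique maximizer, from which the best path $b$ at $u$ can be read off;

(b) this maximizer has $2N+1$ change-points if $b_N\le N/2$, and $2N$ otherwise.

Together, the lemmas make the number of change-points display the binary digits of a position along the prior path.

**Theorem 3.1.** Fix $\kappa,\nu,l_*>0$. There is $c>0$ such that, for all sufficiently large $n$, there exist integers $J\ge c\log^2n$ and $k_0$, series $x^{(1)},\dots,x^{(J)}\in\mathbb R^n$, and scales
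$$
l^{(0)}<l^{(1)}<\dots<l^{(2^J-1)},\qquad |l^{(i)}-l_*|\le n^{-c},
$$
for which
$$
\hat k(x^{(j)};l^{(i)})=k_0-d_j(i)\qquad\text{for all }i\text{ and }j.
$$
Here $d_1(i)\cdots d_J(i)$ is the binary expansion of $i$. In particular, on $x^{(J)}$ the count alternates between $k_0$ and $k_0-1$ through $2^J=n^{\Omega(\log n)}$ distinct segmentations.

A matching bound follows from the halving argument of Gusfield (1980).

**Theorem 3.2.** For every nonconstant $x\in\mathbb R^n$, the half-line $l>0$ can be divided into at most $(4n^5)^{\lceil\log_2n\rceil}$ intervals on each of which $\hat\tau(x;l)$ is constant.

The largest possible number of reversals of $\hat k$ is thus $n^{\Theta(\log n)}$. This order is attained in any fixed open interval of scales, including the one between Norm-A and Norm-B. The two theorems also determine how hard it is to learn $l$ from series whose numbers of change-points have been labeled.

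**Corollary 3.1.** The class of loss functions $(x,k)\mapsto 1\{\hat k(x;l)\ne k\}$ on series of length $n$, indexed by $l>0$, has VC dimension $\Theta(\log^2n)$. For a fixed cost with a linear penalty, the corresponding class has VC dimension at most two.

## 4. THE EFFECT OF NOISE

The series in Theorem 3.1 rely on many near ties. The next result shows that a small amount of noise removes all but polynomially many switches. The signal need not be stepwise, and the noise variances may be unequal.

**Theorem 4.1.** Let $n\ge2$, and let $x_t\sim N(\theta_t,\sigma_t^2)$ be independent. Suppose that
$$0<\underline\sigma\le\sigma_t\le\overline\sigma\quad\text{and}\quad|\theta_t-\theta_{t'}|\le\overline\sigma\qquad\text{for all }t,t',$$
and put $r=\overline\sigma/\underline\sigma$. For every $L\ge2$, the expected number of switches of $\hat\tau(x;l)$ in $1/L\le l\le L$ is at most
$$
C\,r\,n^4\log n\,\log(Lr),
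$$
where $C$ is an absolute constant.

The proof uses the fact that changing the prior scale is equivalent to rescaling the data. A rescaling can be carried out one cumulative sum at a time, and varying a single cumulative sum can change the estimate only polynomially often.

*Remark 2.* A series with sample variance one has range at most $2\sqrt n$. Adding independent $N(0,n^{-2a})$ noise to it, for any fixed $a>0$, therefore leaves $O(n^{9/2+a}\log^2n)$ expected switches over any fixed range $[1/L,L]$. This applies to the series of Theorem 3.1 after standardization.

## 5. CONCLUSION

In the normal model, the scale of the conjugate prior does not order segmentations as a penalty does. In every interval of scales, a suitable scalar series makes the estimated number of change-points reverse superpolynomially often. Hence no algorithm can list the prior path in polynomial time for all data. Under the Gaussian noise conditions of Theorem 4.1, the expected length of the path is polynomial.

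The lower bound is asymptotic, its constant is small, and its series are artificial. It does not contradict the behavior observed by Du, Kao, and Kou (2016) in their example. We do not know whether the power $n^4$ in Theorem 4.1 can be reduced to $n$, the order of the bound for a penalty. We have not treated the path in the prior mean or the Poisson model.

## 6. SUPPLEMENTARY MATERIALS

### 6.1 Proof of Lemma 3.1

A *program* is a finite list of moves, each marked up or down. An *execution* starts from an integer state and either skips or takes each move in turn. Skipping is free. Taking a move changes the state by $+1$ or $-1$, at a cost that is affine in $u$ and may depend on the current state.

Fix $j$. Choose $n_1,\dots,n_m\in\{1,2,4,\dots,2^m\}$ with product $2^{j-1}$. Put $\Delta_i=(n_1\cdots n_i)^{-1}$ and $q_i(u)=\Delta_i\lfloor u/\Delta_i\rfloor$, so that $q_0=0$ on $\mathcal U$.

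*Claim.* For $0\le i\le m$, $p\in\mathbb R$, and $Q>0$, there is a program $\Pi_i(p,Q)$ with at most $(3^i-1)2^m$ moves and the following property. For every $u\in\mathcal U$ and every initial state $b$ with $|b|\le Q$, one execution is cheaper than all others by at least $Q$. It ends at $b$, and its cost is $p\,b\,q_i(u)$ plus a term not depending on $b$.

The empty program serves for $i=0$. To pass from $i$ to $i+1$, write $\Delta=\Delta_{i+1}$ and concatenate five parts, with $M$ and then $Q'$ chosen large:

1. $\Pi_i(p-M,Q')$;
2. up moves $e=1,\dots,n_{i+1}-1$, where move $e$ costs $M(e\Delta-u)+p\Delta\times(\text{current state})$;
3. $\Pi_i(2M,Q')$;
4. down moves $e=1,\dots,n_{i+1}-1$, where move $e$ costs $M(e\Delta-u)$;
5. $\Pi_i(-M,Q')$.

The number of moves is at most $3(3^i-1)2^m+2\cdot2^m=(3^{i+1}-1)2^m$. All reachable states are therefore bounded independently of $Q'$.

Remove the three state-independent terms, which are common to all executions. The remaining optimal costs of parts 1, 3, and 5, and all costs in parts 2 and 4, are then bounded independently of $Q'$. For large $Q'$, an execution that is not optimal within parts 1, 3, and 5 loses by at least $Q$.

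The other executions are specified by the sets $X$ and $X'$ of moves taken in parts 2 and 4. With $z=\{u-q_i(u)\}/\Delta$, their cost is

$$
p\,b\,q_i(u)+M\Delta\Big\{\sum_{e\in X}(e-z)+\sum_{e\in X'}(e-z)\Big\}+p\Delta\Big\{|X|b+\binom{|X|}{2}\Big\}.
$$

The number $z$ lies in $(0,n_{i+1})$ and is not an integer. For large $M$, the choice $X=X'=\{1,\dots,\lfloor z\rfloor\}$ therefore wins by at least $Q$. It returns to $b$, and the coefficient of $b$ in its cost is $p\{q_i(u)+\Delta\lfloor z\rfloor\}=p\,q_{i+1}(u)$. This proves the claim.

Now start at state $0$, offer one up move at cost $2^{-j}-u$, and run $\Pi_m(1,1)$. The first move is taken exactly when $u-q_m(u)>2^{-j}$, and equality cannot occur on $\mathcal U$. The cheapest execution is thus unique, and its final state is the $j$th digit of $u$.

This program has at most $6^m$ moves. Append prohibitively expensive moves until there are $6^m$ of each kind. Let $b_i$ be the state after move $i$ plus the number of down moves offered so far. This identifies executions with lattice paths, and the negatives of the costs form the required network. ∎

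### 6.2 Proof of Lemma 3.2

Put $K=2N$ and $h=B^{-1/3}$. All estimates below are uniform in $A\in[\nu/2,2\nu]$ and in the free parameters of the construction. Constants in $O(\cdot)$ depend only on $\kappa$ and $\nu$. The notation $\tilde O(\cdot)$ allows a further fixed power of $N\log B$. Only finitely many such powers occur, and we take $c_1$ so small that each is at most $h^{-1/100}$ for large $B$. A dot denotes $\partial/\partial A$ with the data held fixed.

We use the Poincaré–Miranda theorem (Kulpa 1997) in the following form. Suppose that two functions are continuous on a rectangle, the first has opposite signs on one pair of opposite sides, and the second has opposite signs on the other pair. Then they have a common zero.

**Step 1: The data.** Take consecutive blocks $j=0,\dots,K$, of length $B_j=B$ for even $j$ and $B_j=2B$ for odd $j$. Block $j$ is $(T_j,T_{j+1}]$, with $T_0=0$ and $T_{K+1}=n'$.

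Let $\theta_j=\theta_0+jh$. Define a signal $f$ that equals $\theta_j-h/2$ at the first $2K$ points of block $j$, and $\theta_j$ at the rest. Then add $g$ to the signal after time $t^*=T_K+B/2$, where

$$
g=(8\zeta/B)^{1/2},\qquad \zeta\in[\tfrac12\log B,\,2\log B].
$$

Thus $g=\tilde O(h^{3/2})$ and $g^2\ge4h^3\log B$. Choose $\theta_0$ so that $\sum f_t=0$. Then $|f_t|\le(K+1)h$.

For $0\le k,a\le K$, call time $T_k+2a$ the *node* $(k,a)$. Each node with $k,a\ge1$ carries a *control* $(s,y)\in[-h^{4/3},h^{4/3}]^2$. At every other even time the control is zero. Define the data by requiring, for all even $t$ with control $(s_t,y_t)$, that

$$
\sum_{i\le t}x_i=\sum_{i\le t}f_i+s_t,\qquad \sum_{i\le t}(x_i^2-1)=y_t,\qquad x_{t-1}>x_t .
$$

These conditions fix the sum and the sum of squares of each pair, and they give
$$x_t=(-1)^{t+1}+f_t+O(h^{4/3}).$$
The series has sum $0$ and sum of squares $n'$. The marginal likelihood of a segment between even times depends only on the controls at its two ends.

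**Step 2: Segment scores.** For a segment of length $\ell$, let $S=\sum x_t$ and $Y=\sum(x_t^2-1)$. Define its *score* as $F=\log D+\frac\ell2\log(2\pi e)+\frac Y2$. The added terms have the same total for all segmentations. By (2.1),

$$
F=\chi(\ell)+\frac Y2-\frac{\nu+\ell}2\log\Big\{1+\frac{Y-S^2/(\kappa+\ell)}{A+\ell}\Big\}, \tag{6.1}
$$

where $\chi(\ell)$ is the value at $S=Y=0$. Stirling's expansion and its derivatives give
$$\chi(\ell)=-\log\ell+C_A+O(1/\ell),\qquad \chi'(\ell)=O(1/\ell),\qquad \chi''(\ell)=O(1/\ell^2),$$
with $C_A$ bounded.

Let $-\rho(\ell)$ be the score of an alternating string of $\ell$ values $\pm1$. For this string, $R\ge\ell-1/(\kappa+\ell)$, so Bernoulli's inequality gives $(R/\ell)^\ell\ge1-1/(\kappa+\ell)$. Its marginal density given $\sigma^2$, multiplied by $(2\pi e)^{\ell/2}$ and maximized over $\sigma^2$, is

$$
(R/\ell)^{-\ell/2}(1+\ell/\kappa)^{-1/2}\le\{\kappa/(\kappa+\ell-1)\}^{1/2}\le1.
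$$

Averaging over $\sigma^2$ gives strictly less than the maximum, so $\rho(\ell)>0$. By (6.1) and continuity in $A$, there is $c_0>0$ such that

$$
\rho(\ell)\ge c_0,\qquad \rho(\ell)=\log\ell-C_A+O(1/\ell). \tag{6.2}
$$

For any segment $I$ of our data, $Y=\tilde O(h)$ and $S=\ell\bar f_I+\epsilon+O(h^{4/3})$. Here $\epsilon=0$ for even $\ell$, and $\epsilon=\pm1$ for odd $\ell$. Hence
$$S^2/(\kappa+\ell)=\ell\bar f_I^{\,2}+\epsilon^2/(\kappa+\ell)+\tilde O(h).$$
Since $\ell\bar f_I^{\,4}=\tilde O(h)$, expanding the logarithm in (6.1) yields

$$
F(I)=\frac12\sum_{I}f_t^2-\mathcal L(I)+\tilde O(h),\qquad \mathcal L(I)=\rho(\ell)+\frac12\sum_I(f_t-\bar f_I)^2 . \tag{6.3}
$$

We call $\mathcal L$ the *loss*.

We need finer estimates on the convex region $B/4\le\ell\le3B$, $|S|\le3Kh\ell$, $|Y|\le1$. Write

$$
F=\frac{S^2}{2\ell}+E,\qquad E=\chi(\ell)+\ell\,G(1/\ell,S/\ell,Y/\ell),
$$

where

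$$
G(\omega,m,z)=\frac{z-m^2}2-\frac{1+\nu\omega}2\log\Big\{1+\frac{z-m^2/(1+\kappa\omega)}{1+A\omega}\Big\}.
$$

As a function of $(\omega,m^2,z)$, $G$ is analytic near the origin, where its value and gradient vanish. In the region, $\omega$ and $z$ are $O(h^3)$, and $m=\tilde O(h)$. Therefore

- $G=\tilde O(h^4)$ and $G_m=\tilde O(h^3)$;
- $G_\omega$, $G_z$, and $G_{mm}$ are $\tilde O(h^2)$;
- $G_{m\omega}$ and $G_{mz}$ are $\tilde O(h)$, and the other second derivatives are bounded.

It follows that

$$
E=-\log\ell+O(1),\qquad E_\ell=O(h^3),\qquad E_S=\tilde O(h^3),\qquad E_Y=\tilde O(h^2). \tag{6.4}
$$

Let $\xi,\xi'$ be directions in $(\ell,S,Y)$ whose components are $\tilde O(1)$, $\tilde O(h)$, and $O(h^{4/3})$. The mixed derivative of $\ell G$ along them is $1/\ell$ times the Hessian of $G$ applied to two vectors with components $\tilde O(h^3)$, $\tilde O(h)$, and $\tilde O(h^{4/3})$. Thus

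$$
\partial_\xi\partial_{\xi'}E=\tilde O(h^{17/3}). \tag{6.5}
$$

Finally, (3.1) reads

$$
\dot F=\frac{\nu}{2A}-\frac12\cdot\frac{1+\nu\omega}{1+A\omega+z-m^2/(1+\kappa\omega)}. \tag{6.6}
$$

**Step 3: The form of a maximizer.** We show that, whatever the controls, every maximizer consists of one node $(k,a_k)$ for each $k=1,\dots,K$, and possibly $t^*$.

Put $\lambda_j=\rho(B_j)$ for $j<K$, and $\lambda_K=\min\{\rho(B)+\zeta,\,2\rho(B/2)\}$. Cutting at $T_1,\dots,T_K$, with or without $t^*$, achieves total loss $\sum\lambda_j+\tilde O(h^2)$. The error in (6.3) is below $c_0/2$. A maximizer therefore has total loss $\tilde O(1)$, and so it has $\tilde O(1)$ segments. A second use of (6.3) shows that its loss is at most

$$
\sum_j\lambda_j+\tilde O(h). \tag{6.7}
$$

A segment containing $(T_k-d,T_k+d]$, with $4K\le d\le B/4$, has loss at least $dh^2/6$. Hence the maximizer has change-points $t_k=T_k+\tilde O(h^{-2})$ for $1\le k\le K$. Set $t_0=0$ and $t_{K+1}=n'$. Let $e_j$ be its loss on $(t_j,t_{j+1}]$ minus $\lambda_j$.

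Put $\eta=B^{-1/10}$, and call a segment *long* if its length is at least $\eta B$. Short segments cover $\tilde O(\eta B)$ points in total. Let $r_j$ be the number of short segments in $(t_j,t_{j+1}]$. By (6.2), there are three cases for this stretch.

(i) It has one long segment. That segment differs from block $j$ in $\tilde O(\eta B)$ points, so its loss is at least $\rho(B_j)+\zeta1\{j=K\}-\tilde O(\eta)$. Hence $e_j\ge c_0r_j-\tilde O(\eta)$.

(ii) It has at least two long segments and $j<K$, or at least three and $j=K$. Each costs at least $0.9\log B-O(1)$, so $e_j\ge\frac12\log B$.

(iii) It has two long segments and $j=K$. Let $pB$ be the minimum of their lengths and $B/2$, so that $\eta\le p\le1/2$. Up to errors $\tilde O(\eta B)$, the longer one contains $B/2$ points at one of the levels $\theta_K,\theta_K+g$, and $(\frac12-p)B$ points at the other. The two segments together have loss at least

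$$
2\rho(B/2)+\log\{4p(1-p)\}+\zeta(1-2p)-\tilde O(\eta).
$$

The logarithm is at least $-0.1\log B$ when $p\le1/4$, and at least $-(1-2p)$ when $p\ge1/4$. Since $\zeta\ge\frac12\log B$, we get $e_K\ge c_0r_K+(1-2p)-\tilde O(\eta)$.

By (6.7), there are no short segments and case (ii) does not occur. The only possible change-point besides $t_1,\dots,t_K$ lies within $\tilde O(\eta B)$ of $t^*$.

We now move one change-point at a time. Let $m_L$ and $m_R$ be the data means of the adjacent segments. At $t_k$ they equal $\theta_{k-1}+o(h)$ and $\theta_k+o(h)$. At the optional change-point they equal $\theta_K+o(g)$ and $\theta_K+g+o(g)$.

By (6.4), transferring one observation $x$ from the right segment to the left changes the total score by $-(m_R-m_L)x+\tilde O(h^2)$. After an odd time the next observation is $-1+o(1)$, so this change is positive. All change-points are therefore even.

Transferring a pair with mean $m$ from right to left changes the total score by

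$$
(m-m_R)^2-(m-m_L)^2+O(h^3),
$$

and the main term has the opposite sign for a transfer from left to right. If $t_k\notin[T_k,T_k+2K]$, a move toward that interval gains $(1+o(1))h^2$. If the optional change-point differs from $t^*$, a move toward $t^*$ gains $(1+o(1))g^2$, because $g^2/h^3\to\infty$. This proves the assertion.

**Step 4: The optional change-point.** Let $H_0(a)$ and $H_1(a)$ be the scores of the data after node $(K,a)$, without and with a cut at $t^*$. Let $(s,y)$ be the control at that node. Let $\ell$ and $S$ refer to this whole tail, and put $U=h(a-K)-s$. Both scores contain the term $\theta_KS-\ell\theta_K^2/2$. Apart from this term and the terms $E$, they are

$$
\frac{(U+gB/2)^2}{2(B-2a)}=\zeta+\frac{gU}2+\tilde O(h^3)
\quad\text{and}\quad
\frac{U^2}{B-4a}+2\zeta=2\zeta+\tilde O(h^5), \tag{6.8}
$$

respectively.

Let $\Psi(A,\zeta)$ be the value that $H_1(N+1)-H_0(N+1)$ takes with zero control. By (6.4), (6.6), and (6.8),

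$$
\Psi=\zeta-\log B+O(1),\qquad \dot\Psi=\frac\nu{2A}-\frac12+\tilde O(h^2).
$$

The Poincaré–Miranda theorem gives a point $(A_*,\zeta)$ at which $\Psi=\dot\Psi=0$, and necessarily $A_*=\nu+\tilde O(h^2)$. Fix this point. It depends on neither the network nor the controls.

At $A_*$, (6.4) and (6.8) give

$$
H_1(a)-H_0(a)=-\tfrac12g\{h(a-N-1)-s\}+\tilde O(h^3). \tag{6.9}
$$

This is at least $gh/3$ for $a\le N$, and at most $-gh/3$ for $a\ge N+2$. Define $F_K(a,0)=\max\{H_0(a),H_1(a)\}$. Since $N+1$ is odd, $F_K(a,0)$ is smooth in $A$ near $A_*$ for every even $a$.

**Step 5: The effect of the controls.** For $j<K$, let $F_j(a,a')$ be the score between nodes $(j,a)$ and $(j+1,a')$, whose controls are $(s,y)$ and $(s',y')$. This segment has $\ell=B_j+2(a'-a)$ and $Y=y'-y$. Its sum is $S=\ell\theta_j+U$, where $U=h(a+a'-K)+s'-s$. Hence

$$
F_j(a,a')=\theta_jS-\frac{\ell\theta_j^2}2+\frac{U^2}{2\ell}+E. \tag{6.10}
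$$

Define

$$
\begin{aligned}
V_k(a)&=F_{k-1}(0,a)-F_{k-1}(0,0)+F_k(a,0)-F_k(0,0),\\
M_j(a,a')&=F_j(a,a')-F_j(a,0)-F_j(0,a')+F_j(0,0).
\end{aligned}
$$

The quantity $V_k(a)$ depends only on the control $(s,y)$ at $(k,a)$. Put $a_0=0$. Up to a term common to all node sequences, the best total score using the nodes $a_1,\dots,a_K$ is

$$
\Phi(a)=\sum_{k=1}^KV_k(a_k)+\sum_{j=0}^{K-1}M_j(a_j,a_{j+1}).
$$

Let $\gamma_j=h^2/B_j$, which is $h^5$ or $h^5/2$. We claim that

$$
V_k(a)=-hs+\tilde O(h^{5/2}),\qquad M_j(a,a')=\gamma_jaa'+\tilde O(h^{16/3}). \tag{6.11}
$$

The linear terms in (6.10) contribute exactly $-hs$ to $V_k(a)$, because the signal between $(k,0)$ and $(k,a)$ equals $(\theta_{k-1}+\theta_k)/2$. The other terms contribute $\tilde O(h^3)$ by (6.4). The one exception is the term $gU/2=\tilde O(h^{5/2})$ in (6.8), which appears when $k=K$.

In $M_j$ the linear terms cancel, and the contribution of $E$ is bounded by (6.5). The remaining term satisfies
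$$U^2/(2\ell)=\tfrac12\gamma_j(a+a'-K)^2+\tilde O(h^{16/3}),$$
which proves (6.11).

As the end nodes of a segment vary, $\omega=1/\ell$ varies by $\tilde O(h^6)$ and $m^2=(S/\ell)^2$ varies by $\tilde O(h^5)$. So (6.6) gives

$$
\dot F_j(a,a')-\dot F_j(0,0)=\frac{y'-y}{2B_j}+\tilde O(h^5),\qquad j<K. \tag{6.12}
$$

For the same reason, when $y=0$, each of $\dot H_0$ and $\dot H_1$ varies by $\tilde O(h^5)$ with $(a,s)$. Because $\dot\Psi=0$, it follows that at $A_*$,

$$
\dot F_K(a,0)-\dot F_K(0,0)=\tilde O(h^5)\qquad\text{for even }a\text{ and }y=0. \tag{6.13}
$$

**Step 6: Choice of the controls.** Define target values

$$
V_k^*(a)=-\frac{\gamma_{k-1}}2a(a-1)-\frac{\gamma_k}2a(a+1)1\{k<K\}-h^5\,1\{k\text{ even},\ a\text{ odd}\}.
$$

Writing $d_j=a_{j+1}-a_j$, we have the identity

$$
\sum_kV_k^*(a_k)+\sum_j\gamma_ja_ja_{j+1}
=-\sum_j\frac{\gamma_j}2d_j(d_j-1)-h^5\,\#\{k\text{ even}:a_k\text{ odd}\}. \tag{6.14}
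$$

Call a node sequence *admissible* if every $d_j$ is $0$ or $1$ and $a_k$ is even for all even $k$. The value of (6.14) is zero on admissible sequences and at most $-h^5/2$ on all others. Admissible sequences correspond one-to-one to lattice paths through
$$a_{2i}=2b_i,\qquad a_{2i-1}=b_{i-1}+b_i.$$

First consider a node $(k,a)$ with even $k\ge2$ and $a\ge1$. Take $y=0$, and choose $s$ so that $V_k(a)=V_k^*(a)$ at $A_*$. This is possible by (6.11) and the intermediate value theorem, since $hs$ ranges over $[-h^{7/3},h^{7/3}]$. For $a=0$ both sides are zero.

Next consider a node $(k,v)$ with $k=2i-1$. Put $a=2\lfloor v/2\rfloor$ and $a'=2\lceil v/2\rceil$, and define

$$
\begin{aligned}
W_{i,v}&=V_k(v)+M_{k-1}(a,v)+M_k(v,a')+V_{k+1}(a'),\\
W^*_{i,v}&=V^*_k(v)+\gamma_{k-1}av+\gamma_kva'+V^*_{k+1}(a').
\end{aligned}
$$

The only control in $W_{i,v}$ that is still free is the control $(s,y)$ at $(k,v)$. Since $B_{k-1}=B$ and $B_k=2B$, equations (6.11)–(6.13) give, at $A_*$,

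$$
W_{i,v}-W_{i,v}^*=-hs+\tilde O(h^{5/2}),\qquad \dot W_{i,v}=\tfrac14h^3y+\tilde O(h^5). \tag{6.15}
$$

We may subtract $w_{i,0}$ from all weights in layer $i$ and then rescale the network, without changing its best paths. So assume that $w_{i,0}=0$ and $|\alpha_{i,v}|,|\beta_{i,v}|\le1$. Unused values of $v$ receive weight zero.

Let $0<\delta\le h$. On the corresponding sides of the control square, the main terms in (6.15) are $\mp h^{7/3}$ and $\pm h^{13/3}/4$, and they dominate the errors. For each $v\ge1$, the Poincaré–Miranda theorem therefore provides a control with

$$
W_{i,v}(A_*)=W^*_{i,v}+\delta h^5\alpha_{i,v},\qquad \dot W_{i,v}(A_*)=h^5\beta_{i,v}. \tag{6.16}
$$

For $v=0$ these equations hold automatically. All controls are now fixed.

By (6.11) and (6.16), $V_k=V_k^*+\tilde O(h^{16/3})$ at every node when $A=A_*$. Hence $\Phi$ differs from (6.14) by $\tilde O(h^{16/3})$. Every admissible sequence thus beats every inadmissible one by at least $h^5/4$.

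For fixed $N$ and $B$, the first two $A$-derivatives of all segment scores are bounded uniformly in the controls. For small $\delta$, this advantage therefore persists on $[A_*,A_*+\delta]$, as do the signs in (6.9) for even $a$.

On the admissible sequence corresponding to $b$, we have $\Phi=\sum_iW_{i,\,b_{i-1}+b_i}$, and the corresponding values $W^*$ sum to zero by (6.14). At $A=A_*+\delta u$, Taylor's formula and (6.16) give

$$
\Phi=\delta h^5\sum_{i=1}^Nw_{i,\,b_{i-1}+b_i}(u)+O_{N,B}(\delta^2).
$$

For small $\delta$, the unique maximizer at each $u\in\mathcal U$ corresponds to the best path. By (6.9), it contains $t^*$ exactly when $a_K=2b_N\le N$. Together with Step 3, this proves (a) and (b). ∎

### 6.3 Proof of Theorem 3.1

Take $B=4\lfloor\sqrt n\rfloor$. Let $m$ be the largest integer with $N=2\cdot6^m\le B^{\min(c_1,1/4)}$, and put $J=m^2$. Then $J$ is of order $\log^2n$, and $n'\le n^{2/3}$ for large $n$.

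Apply Lemma 3.2 to the $J$ networks of Lemma 3.1, with a common small $\delta\le B^{-1/3}$. Extend each resulting series $x'$ to length $n$ as

$$
x=(0,\dots,0,\,Z,\,-Z,\,x'),\qquad Z>0,\quad 2Z^2+n'=n/l_* .
$$

Then $\bar x=0$ and $\hat\sigma^2=1/l_*$, so $\mu_0=0$ and $A=\nu l/l_*$.

We claim that, for $A\in[\nu/2,2\nu]$, every maximizer cuts just before $x'$. Otherwise some segment, of length $\ell$, consists of $r_0\ge0$ zeros, $r_1\in\{1,2\}$ of the values $\pm Z$, and the first $r_2\ge1$ values of $x'$. By (6.1), any segment $I$ satisfies

$$
\log D(I)+\frac{|I|}2\log(2\pi e)=-\frac{\nu+|I|}2\log\frac{A+R_I}{|I|}+O(\log 2|I|).
$$

The segment in question has $R\ge Z^2/2$, since it contains $-Z$ and $x_1'>0$. Its three parts have $R=0$, $R\le2Z^2$, and $R\le r_2+1$. Splitting it into these parts therefore gains at least

$$
\frac{\ell-r_1}2\log\frac{Z^2}{2\ell}+\frac{r_0}2\log\frac{r_0}A-O(\log\ell),
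$$

where $0\log0=0$.

Recall that $Z^2$ is of order $n$. If $\ell\le n^{3/4}$, the first term is at least $\ell\log n/30$ and the second is bounded below. If $\ell>n^{3/4}$, then $r_0\ge\ell/2$. The second term is then at least $\ell\log n/8$, and the first is at least a constant multiple of $-\ell$. In both cases the gain is positive for large $n$, which proves the claim.

The estimate is thus the union of this cut with the separate estimates for the prefix and for $x'$. The prefix depends on neither $j$ nor $\delta$. By (2.2), its estimate is constant on $(A_*,A_*+\delta)$ for small $\delta$, with $k_1$ change-points, say. Put

$$
l^{(i)}=l_*\{A_*+\delta(i+\tfrac12)2^{-J}\}/\nu,\qquad k_0=k_1+2N+2 .
$$

Then $l^{(i)}-l_*=O(n^{-1/6})$, and the two lemmas give $\hat k(x^{(j)};l^{(i)})=k_0-d_j(i)$.

Finally, the set of $u$ at which a given lattice path is best is an interval. For $j=J$, consecutive points of $\mathcal U$ have different unique best paths. All $2^J$ paths are therefore distinct, and so are the corresponding segmentations. ∎

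### 6.4 Proofs of Theorem 3.2 and Corollary 3.1

Let $\tau_r(s,t)$ be the best segmentation of $(s,t]$ into at most $2^r$ segments. Both the log marginal likelihood and the tie rule are additive. Hence $\tau_{r+1}(s,t)$ is either empty or of the form $\tau_r(s,v)\cup\{v\}\cup\tau_r(v,t)$.

Consider an interval of $l$ on which all the $\tau_r(s,t)$ are constant. There, all the $\tau_{r+1}(s,t)$ are determined by at most $n^4/2$ comparisons between fixed segmentations. By (2.2), the interval splits into at most $4n^5$ intervals on which the outcomes of these comparisons are constant. Since $\tau_0(s,t)$ is always empty, $\lceil\log_2n\rceil$ repetitions prove Theorem 3.2. ∎

For the corollary, Theorem 3.1 shows that the $J$ pairs $(x^{(j)},k_0)$ are shattered. Conversely, let $P$ be the bound in Theorem 3.2. Any $d$ labeled series produce at most $dP$ patterns of losses as $l$ varies. Shattering requires $2^d\le dP$, so $d=O(\log^2n)$.

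With a linear penalty the count is monotone, so each loss vanishes on an interval of penalties. Three intervals on a line produce at most seven patterns, and so no three labeled series are shattered. ∎

### 6.5 Proof of Theorem 4.1

Let $z_t=x_t-\bar x$ and $S_t=z_1+\dots+z_t$. The vector $S=(S_1,\dots,S_{n-1})$ determines $z$. Let $T(S)$ be the estimate computed from $z$ with $\mu_0=0$ and $\sigma_0=1$. By (2.1), the estimate with $\sigma_0=e^\lambda$ is $T(e^{-\lambda}S)$.

*Varying one coordinate.* Changing $S_t$ alone changes only $z_t$ and $z_{t+1}$. Group the segmentations according to the segment, or the two segments, containing these observations. There are at most $n^2$ groups, and the best member of a group does not depend on $S_t$. Its log marginal likelihood is a constant plus a linear combination of at most two logarithms of positive quadratics in $S_t$.

The difference of two such functions has a rational derivative whose numerator has degree at most seven. So two of them either meet at most eight times, or coincide and are ordered by the tie rule.

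The upper envelope of $M$ continuous functions, any two of which meet at most eight times, has $O(M\log M)$ pieces. This is a standard bound on Davenport–Schinzel sequences (Sharir and Agarwal 1995). Along any coordinate line, $T$ therefore has at most $\Lambda=O(n^2\log n)$ switches.

*A small change of scale.* Pass from $e^{-\lambda}S$ to $e^{-\lambda-\epsilon}S$ one coordinate at a time. At step $t$, condition on $\bar x$ and on all $S_{t'}$ with $t'\ne t$. This is the same as conditioning on $x_t+x_{t+1}$ and on the other observations. The conditional law of $S_t$ is thus normal, with some mean $m_t$ and with variance at least $\underline\sigma^2/2$. Its density $p$ satisfies

$$
\sup_s|s|\,p(s)\le1+|m_t|/\underline\sigma .
$$

Almost surely, step $t$ changes the estimate only if $S_t$ lies between $\xi$ and $e^\epsilon\xi$ for one of at most $\Lambda$ numbers $\xi$ fixed by the conditioning. Each such event has conditional probability at most $\epsilon\sup_s|s|p(s)$. Also $\mathbb E|m_t|\le\mathbb E|S_t|\le3n\overline\sigma$. Summing over $t$ gives

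$$
\mathbb P\{T(e^{-\lambda}S)\ne T(e^{-\lambda-\epsilon}S)\}\le4n^2r\Lambda\epsilon .
$$

Sum this bound over a grid of mesh $\epsilon$, let $\epsilon\to0$, and apply Fatou's lemma. The expected number of switches with $\log\sigma_0$ in a deterministic open interval of length $W$ is then at most $4n^2r\Lambda W$.

*The random scale.* Write $x_t=\theta_t+\sigma_t\varepsilon_t$. Then $\|z\|\le\overline\sigma(\sqrt n+\|\varepsilon\|)$. Moreover, $z$ is Gaussian on the hyperplane $\sum z_t=0$, with covariance at least $\underline\sigma^2$ times the identity. Anderson's inequality and chi-square tail bounds give

$$
\mathbb P\{\underline\sigma/4<\hat\sigma<4\overline\sigma\}\ge1-2e^{-c'n}
$$

for an absolute constant $c'>0$.

On this event, $1/L\le l\le L$ places $\log\sigma_0$ in a deterministic open interval of length $\log(16Lr)$. By Theorem 3.2, the complementary event contributes at most $2e^{-c'n}(4n^5)^{\lceil\log_2n\rceil}=O(1)$ to the expectation. The theorem follows. ∎
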